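# Optimal Modality Selection via Dependence-Aware Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Modality selection seeks a small set of inputs that predicts a target almost as well as the best $q$ inputs. Suppose that any two disjoint groups of modalities share at most $\epsilon$ nats given the target. Greedy selection of $p$ modalities is then known to collect mutual information $(1-e^{-p/q})\,\mathrm{OPT}_q-q\epsilon$. The penalty grows with $q$, and a larger budget does not reduce it. We show that the best guarantee obtainable from polynomially many information queries is

$$
\big(1-e^{-p/q}\big)\Big(\mathrm{OPT}_q-\frac{q\epsilon}{p}\Big).
$$

A polynomial-time algorithm attains this value, to any desired accuracy, for arbitrary modalities and targets. A lower bound matches it for every budget ratio and every level of dependence. Thus, for fixed $\epsilon$ and $\mathrm{OPT}_q$, a constant factor more modalities suffices to reach any fixed accuracy, however large $\epsilon$ is. We also prove that every polynomial-query method that only compares the utilities of subsets loses $\Omega(q\epsilon)$.

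## 1 Introduction

Multimodal models combine sources such as images, audio and sensor readings. Each source must be collected and processed, so one would like to keep only a few. Choosing them is difficult because the value of a modality depends on which others are present. Two modalities may repeat each other, or they may be useful only together.

Cheng et al. (2022) formalized this problem with the utility $f(S)=I(X_S;Y)$, the reduction in cross-entropy obtained from the modalities in $S$. They assumed that disjoint groups of modalities have conditional mutual information at most $\epsilon$ given $Y$. They proved that the classical greedy guarantee then survives with an additive penalty $q\epsilon$, where $q$ is the size of the benchmark set.

The purpose of $\epsilon$ is to cover data with different amounts of dependence. However, the guarantee is empty once $\epsilon\ge H(Y)/q$. A single nuisance bit shared by two sensors already makes it empty for a binary label. This leaves open how much dependence actually costs an efficient selector.

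We answer this question exactly. With a budget of $p$ modalities, dependence lowers the benchmark by $q\epsilon/p$. At $p=q$ the resulting guarantee is $(1-1/e)(\mathrm{OPT}_q-\epsilon)$. As $p/q$ grows, it converges to $\mathrm{OPT}_q$ for every finite $\epsilon$. This includes instances, such as parity labels, in which every small set of modalities is useless.

Our algorithm credits a modality for its information about the target *and* about the modalities that precede it in a random ordering. This score detects joint effects that marginal utility misses. It also rewards irrelevant dependence. The main step of the analysis bounds the total misplaced credit by the difference between two independently drawn orderings, and that difference is at most $\epsilon$. Our contributions are the following.

- We give an algorithm with the guarantee above that never exceeds its budget (Theorem 2). It extends to all bounded losses and to monotone differences of submodular functions.
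- We prove a matching lower bound against algorithms that can query every joint entropy (Theorem 3).
- We show that a penalty of order $q\epsilon$ is unavoidable with utility queries alone, even with a budget of $q^2$ (Theorem 4).

## 2 Preliminaries

This section fixes the setting, recalls the greedy guarantee, and specifies what an algorithm may query.

### 2.1 Notation and Setup

Let $V=\{1,\dots,k\}$ with $k\ge2$. The modalities $X_1,\dots,X_k$ and the target $Y$ take values in standard Borel spaces, and $I(X_i;Y)<\infty$ for every $i$. We write $X_S=(X_i)_{i\in S}$, $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$ and $x_+=\max(x,0)$. Logarithms are natural. The utility and the benchmark are

$$
f(S)=I(X_S;Y),\qquad \mathrm{OPT}_q=\max_{|T|\le q}f(T).
$$

For finite-valued $Y$, the least cross-entropy of a predictor based on $X_S$ is $H(Y\mid X_S)=H(Y)-f(S)$. We use the assumption of Cheng et al. (2022) without modification.

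**Assumption 1 ($\epsilon$-Approximate Conditional Independence).** $I(X_A;X_B\mid Y)\le\epsilon$ for all disjoint $A,B\subseteq V$.

We do not require $\epsilon$ to be small. For example, suppose the modalities are independent given an unobserved finite-valued variable $Z$, and let $Y$ be any finite-valued target. Then

$$I(X_A;X_B\mid Y)\le I(X_A;X_B)+H(Y)\le H(Z)+H(Y),$$

so Assumption 1 holds with a constant that does not depend on $k$.

### 2.2 Submodular Optimization

A set function is submodular if the gain from adding an element does not increase as the set grows. When $\epsilon=0$, the utility is submodular (Krause and Guestrin, 2005), and the greedy analysis of Nemhauser et al. (1978) applies. For general $\epsilon$, the following is known.

**Theorem 1 (Cheng et al., 2022).** Under Assumption 1, the set $S_p$ obtained after $p\le q$ greedy steps satisfies $f(S_p)\ge(1-e^{-p/q})\,\mathrm{OPT}_q-q\epsilon$.

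Their argument also applies when $p>q$, but its conclusion never exceeds $\mathrm{OPT}_q-q\epsilon$.

### 2.3 Information Queries

For $i\notin A$, define the *marginal utility* and the *dependence*

$$
f(i\mid A)=I(X_i;Y\mid X_A),\qquad d(i\mid A)=I(X_i;X_A\mid Y).
$$

Greedy selection queries only the first. Our algorithm also queries the second, which is the quantity that Assumption 1 bounds. For discrete data both are differences of optimal log-losses. For jointly Gaussian data both are computed from log-determinants.

Expanding $I(X_i;Y,X_A)$ in two ways gives $f(i\mid A)-d(i\mid A)=I(X_i;Y)-I(X_i;X_A)$, and all of these terms are finite. Therefore, as functions of $A$,

$$
f(i\mid A)\ge0,\qquad d(i\mid A)\text{ is nondecreasing},\qquad f(i\mid A)-d(i\mid A)\text{ is nonincreasing}.\tag{1}
$$

## 3 Modality Selection

Section 3.1 reformulates Assumption 1 and introduces the score. Section 3.2 presents the algorithm and its guarantee, and Section 3.3 derives consequences. All proofs appear in the appendices.

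### 3.1 Dependence-Aware Score

For an ordering $\sigma$ of $V$, let $\sigma_{<i}$ be the set of predecessors of $i$, and put $D_i^\sigma=d(i\mid\sigma_{<i})$. The sum $\sum_iD_i^\sigma$ can be as large as $(k-1)\epsilon$. However, the vector $D^\sigma$ changes little when the ordering changes.

**Proposition 1.** Assumption 1 holds if and only if, for all orderings $\sigma$ and $\sigma'$,

$$\sum_{i\in V}\big(D_i^\sigma-D_i^{\sigma'}\big)_+\le\epsilon .$$

This will let us pay for dependence once, whereas the greedy analysis pays at every step.

**Definition 1.** Let $A$ be a prefix of an ordering $\sigma$. The *score* $z_i(\sigma,A)$ is $0$ for $i\in A$. For $i\notin A$ it is

$$
z_i(\sigma,A)=f(i\mid A)-d(i\mid A)+D_i^\sigma=I\big(X_i;\,Y,X_{\sigma_{<i}\setminus A}\mid X_A\big).
$$

Let $M=\max_i\,[f(\{i\})+d(i\mid V-i)]$. This number is at most $\mathrm{OPT}_1+\epsilon$ and is computed with $2k$ queries. We assume $M>0$, since otherwise $f\equiv0$.

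**Proposition 2.** Every score lies in $[0,M]$. Moreover, for every $T\subseteq V$,

$$\sum_{i\in T}z_i(\sigma,A)\ge f(A\cup T)-f(A).$$

Marginal utilities satisfy this inequality when $f$ is submodular. The scores satisfy it with no error term, whatever the value of $\epsilon$.

### 3.2 Modality Selection via Multiplicative Weights

The scores depend on the ordering, and the ordering should favor modalities with high scores. We reconcile these two requirements by learning a weight for each modality.

**Definition 2.** Given $y\in(0,\infty)^k$ with $\sum_iy_i=p$ and a parameter $\lambda\ge0$, a *trial* $(S,\sigma,A)$ is drawn as follows.

1. Draw $S$ by pivotal sampling (Lemma 1), with $\Pr(i\in S)=\min(1,y_i)$ and $|S|\le p$.
2. Draw independent uniform variables $U_i\in[0,1]$. Assign arrival times $\tau_i=U_i/\max(1,y_i)$ for $i\in S$ and $\tau_i=1+i$ for $i\notin S$.
3. Let $\sigma$ order $V$ by arrival time, and let $A_t=\{i:\tau_i<t\}$.
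4. Independently draw $s\in[0,1]$ with density proportional to $e^{\lambda s}$, and set $A=A_s$.

Write $\kappa_\lambda=\lambda/(1-e^{-\lambda})$, with $\kappa_0=1$. The next proposition is the main estimate. It says that a large weighted score forces a large utility, up to a single $\epsilon$.

**Proposition 3.** Under Assumption 1, every trial satisfies

$$
\mathbb E\sum_{i\in V}y_i\,z_i(\sigma,A)\le\kappa_\lambda\,\mathbb Ef(S)-\lambda\,\mathbb Ef(A)+\epsilon .
$$

> **Algorithm 1: Dependence-Aware Selection**
>
> **Input:** positive integers $p,q$, accuracy $\eta>0$, parameter $\lambda\ge0$.
>
> Set $R=\lceil q^2M^2\log k/(2\eta^2)\rceil$, $\gamma=M^{-1}\sqrt{8\log k/R}$, and $w_i=1$ for all $i$.
>
> For $n=1,\dots,R$:
>
> 1. Set $y_i^n=p\,w_i/\sum_jw_j$, and draw a trial $(S^n,\sigma^n,A^n)$ from $y^n$ and $\lambda$.
> 2. Multiply each $w_i$ by $\exp\big(\gamma\,z_i(\sigma^n,A^n)\big)$.
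>
> **Output:** $S=S^n$ for a uniformly random $n\in\{1,\dots,R\}$.

Each round uses at most $3k$ queries. The algorithm does not need to know $\epsilon$ or $\mathrm{OPT}_q$.

**Theorem 2.** Under Assumption 1, Algorithm 1 with $\lambda=p/q$ returns at most $p$ modalities, and

$$
\mathbb E\,I(X_S;Y)\ge\big(1-e^{-p/q}\big)\Big(\mathrm{OPT}_q-\frac{q\epsilon}{p}-\eta\Big).
$$

If the queries used for the scores have additive error at most $\xi$, and the scores are clipped to $[0,M]$, the bound holds with $\eta+6q\xi$ in place of $\eta$.

Returning the set $S^n$ of largest utility can only improve this bound.

**Comparison to previous results.** At $p=q$, the penalty falls from $q\epsilon$ to $(1-1/e)\epsilon$. To come close to a $1-1/e$ fraction of the optimum, it now suffices that $\epsilon\ll\mathrm{OPT}_q$, whereas Theorem 1 needs $\epsilon\ll\mathrm{OPT}_q/q$. For $p>q$, the penalty in Theorem 2 tends to zero, so the result is informative even when $\epsilon$ exceeds $H(Y)$.

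### 3.3 Prediction Loss and General Utilities

The first consequence concerns cross-entropy.

**Corollary 1.** Let $Y$ be finite-valued, $\delta>0$ and $\eta=\delta/3$. If $p\ge q\max\{\log(3\,\mathrm{OPT}_q/\delta),\,3\epsilon/\delta\}$, then the output in Theorem 2 satisfies

$$\mathbb E\,H(Y\mid X_S)\le\min_{|T|\le q}H(Y\mid X_T)+\delta .$$

Cheng et al. define utility for a general loss, but they control the zero-one loss only by bounding it with cross-entropy. We obtain a direct comparison with the best subset for each bounded loss. For a measurable loss $\ell$ with values in $[0,1]$, let $\mathcal R_\ell(S)$ be the infimum of $\mathbb E\,\ell(Y,h(X_S))$ over measurable predictors $h$.

**Corollary 2.** Under Assumption 1, Algorithm 1 with $\lambda=0$ satisfies, for every such $\ell$,

$$
\mathbb E\,\mathcal R_\ell(S)\le\min_{|T|\le q}\mathcal R_\ell(T)+\sqrt{\frac{q\,(f(V)+\epsilon)}{2p}+\frac\eta2}.
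$$

The algorithm is not given the loss. Finally, the proof of Theorem 2 applies to set functions that do not come from entropies.

**Corollary 3.** Let $g_1,g_2$ be submodular functions that vanish on $\emptyset$ and are given by value oracles. Suppose that $f=g_1-g_2$ is nondecreasing and that $g_2(B)+g_2(V\setminus B)-g_2(V)\le\epsilon$ for all $B$. Then Theorem 2 holds for $f$, with $d(i\mid A)=g_2(\{i\})+g_2(A)-g_2(A+i)$.

## 4 Lower Bounds

We now show that Theorem 2 cannot be improved and that its dependence queries are necessary. Both results are unconditional. Asymptotic notation refers to $q\to\infty$.

### 4.1 Entropy Queries

On a finite-valued instance, an *entropy query* to $S$ returns the exact values of $H(X_S)$ and $H(X_S,Y)$. A constant number of entropy queries determines any conditional mutual information among the modalities and the target.

**Theorem 3.** Fix $L>0$, $u>0$ and $\epsilon\ge0$. Let $p=\lceil Lq\rceil$ and $k=q^4$. Consider a randomized algorithm that makes at most $2^{k^{1/8}}$ entropy queries and returns at most $p$ modalities. There is a finite-valued instance satisfying Assumption 1 on which $\mathrm{OPT}_q=u+o(1)$ and

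$$
\mathbb E\,I(X_S;Y)\le(1-e^{-L})\Big(u-\frac\epsilon L\Big)_++o(1).
$$

The instance has two independent parts with the same hidden optimal set. One part accounts for the factor $1-e^{-L}$. The other uses conditional dependence to conceal up to $\epsilon/L$ nats completely.

**Dependence among large groups.** It matters that Assumption 1 covers groups of every size. When $\epsilon=Lu$, any two disjoint groups of total size at most $p$ in this instance share only $o(1)$ nats given $Y$. Nevertheless, the algorithm collects only $o(1)$ of the available $u$ nats.

### 4.2 Utility Queries

A *utility query* to $S$ returns $f(S)$. Greedy selection, backward elimination, ranking by individual utility and sampled Shapley values use only such queries.

**Theorem 4.** Fix an integer $\beta\ge1$ and let $k=q^{10}$. Consider a randomized algorithm that makes at most $k^{\beta/2}$ utility queries and returns at most $q^2$ modalities.

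**(a)** There is an instance satisfying Assumption 1 with $\epsilon=\frac{\beta}{q-\beta}\mathrm{OPT}_q>0$ on which $\mathbb Ef(S)=o(\mathrm{OPT}_q)$. This remains true if each query to at most $q^4$ modalities reveals their entire joint distribution with $Y$.

**(b)** Suppose the answers may have additive error $e^{-q}$. There is an instance with a binary label, $\epsilon=O_\beta(\log^2q/q)$ and $\mathrm{OPT}_q=\log2-o(1)$, on which $\mathbb Ef(S)=o(1)$.

In part (a) the loss is $(1-o(1))\,q\epsilon/\beta$. The penalty in Theorem 1 therefore has the right order for every method that makes polynomially many utility queries. On the instances of both parts, Algorithm 1 collects $(1-1/e-o(1))\,\mathrm{OPT}_q$ with $q$ modalities.

## 5 Related Work

**Multimodal Learning.** The problem and Assumption 1 are due to Cheng et al. (2022), and He et al. (2024) develop the framework further. Chandy et al. (2026) select modalities for each input using conformal Shapley intervals. We know of no earlier guarantee under Assumption 1 whose error vanishes with $q/p$, and of no matching lower bound for $\epsilon>0$.

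**Submodular Optimization.** Nemhauser and Wolsey (1978) proved that the greedy ratio is optimal in the value-oracle model. The first part of our hard instance is an entropic version of their construction. The second adapts the hidden-set functions of Svitkina and Fleischer (2011). Relaxations of submodularity include additive violations (Krause and Cevher, 2010), the submodularity ratio (Das and Kempe, 2011), multiplicative perturbations (Horel and Singer, 2016) and supermodular curvature (Bai and Bilmes, 2018). Their guarantees are empty for a parity label on independent bits, whereas Theorem 2 is informative there for every $p>q$.

Several of our tools are established. The vectors $D^\sigma$ are, up to sign and translation, the greedy vertices of Edmonds (1970). Exponential weighting of random subsets comes from non-oblivious search (Filmus and Ward, 2014; Zhang et al., 2022). Streeter and Golovin (2008) used no-regret learning for submodular maximization. Pivotal sampling is due to Deville and Tillé (1998) and Srinivasan (2001). Its negative dependence is known (Brändén and Jonasson, 2012), and Qiu and Singla (2022) studied the form we need in connection with submodular functions.

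**Feature Selection.** Narasimhan and Bilmes (2005) and Iyer and Bilmes (2012) write mutual information as a difference of submodular functions and optimize it locally, using modular bounds defined by orderings. Our score combines two bounds of that kind, and Proposition 3 is what yields a global guarantee. Krause et al. (2008) score sensors by their information about unselected locations. Amiridi et al. (2020) obtain a submodular surrogate from a latent naive Bayes model. For uniform Boolean inputs, Blais et al. (2019) use submodular minimization to test closeness to juntas with a relaxed size bound.

## 6 Conclusion

Under $\epsilon$-approximate conditional independence, the optimal guarantee for selecting $p$ modalities against the best $q$ is $(1-e^{-p/q})(\mathrm{OPT}_q-q\epsilon/p)$. Attaining it requires measuring dependence among modalities in addition to their utility.

Our results concern query complexity. We do not analyze the sample cost of estimating the queries, and we report no experiments. The algorithm measures dependence on large groups during selection, which Theorem 4(a) shows to be unavoidable in general. Theorem 3 uses targets with many values, so it does not exclude better guarantees for a fixed number of classes.

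## Appendix A: Preliminaries for the Proofs

**Lemma 1 (Pivotal sampling).** For $x\in[0,1]^k$, one can sample in $O(k)$ steps a set $S$ with $\Pr(i\in S)=x_i$ and $|S|\le\lceil\sum_ix_i\rceil$ that has the following property. If $0<x_i<1$ and $\psi$ is a nonincreasing set function, then

$$
\mathbb E[\psi(S-i)\mid i\notin S]\le\mathbb E[\psi(S-i)\mid i\in S].\tag{2}
$$

*Proof.* We use induction on the number of coordinates. Coordinates in $\{0,1\}$ are deterministic and can be set aside, and the case of one coordinate is immediate. Otherwise, merge elements $1$ and $2$ into an element $o$, and sample a set $S'$ for the smaller instance.

- *Case 1: $x_1+x_2\le1$.* Put $x_o=x_1+x_2$. If $o\in S'$, replace it by $1$ with probability $x_1/x_o$ and by $2$ otherwise.
- *Case 2: $x_1+x_2>1$.* Put $x_o=x_1+x_2-1$. If $o\in S'$, replace it by both elements. If $o\notin S'$, add $1$ with probability $(1-x_2)/(1-x_o)$ and add $2$ otherwise.

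The marginals and the size bound follow directly. For $i>2$, fix the independent coin used in this last step. Then $S-i$ is a nondecreasing function of $S'-i$, so (2) is inherited from $S'$.

Now let $i=1$; the case $i=2$ is symmetric. Put $B=S'-o$. Conditioned on either $1\in S$ or $1\notin S$, the law of $B$ is a mixture of its laws given $o\in S'$ and given $o\notin S'$. In Case 1, monotonicity and the induction hypothesis give

$$
\mathbb E[\psi(S-1)\mid1\notin S]\le\mathbb E[\psi(B)\mid1\notin S]\le\mathbb E[\psi(B)\mid o\in S']=\mathbb E[\psi(S-1)\mid1\in S].
$$

In Case 2, they give

$$
\mathbb E[\psi(S-1)\mid1\notin S]=\mathbb E[\psi(B+2)\mid o\notin S']\le\mathbb E[\psi(B+2)\mid1\in S]\le\mathbb E[\psi(S-1)\mid1\in S].\qquad\square
$$

**Lemma 2 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** Let $z^1,\dots,z^R\in[0,M]^k$ be any sequence. Let $\pi^n$ be the probability vector with $\pi_i^n\propto\exp(\gamma\sum_{m<n}z_i^m)$, where $\gamma=M^{-1}\sqrt{8\log k/R}$. Then

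$$\max_i\sum_nz_i^n\le\sum_n\langle\pi^n,z^n\rangle+M\sqrt{R\log k/2}.$$

For the lower bounds, let $E=V\cup\{\star\}$, where $\star$ represents the target. Call $r:2^E\to\mathbb Q$ *linear* if there is an integer $m\ge1$ with the following property. For every sufficiently large prime $P$, some finite-dimensional space over $\mathbb F_P$ has subspaces $(W_e)_{e\in E}$ such that

$$m\,r(B)=\dim W_B\quad\text{for all }B\subseteq E,\qquad\text{where }W_B=\sum_{e\in B}W_e.$$

**Lemma 3.** Nonnegative rational combinations of linear functions are linear. If $r$ is linear and $a\ge0$ is rational, then $\min(r,a)$ is linear. Moreover, for linear $r$, real $c\ge0$ and $\xi_0>0$, there are finite-valued variables $(Z_e)_{e\in E}$ and a number $\xi\in[0,\xi_0]$ such that $H(Z_B)=c\,r(B)+\xi$ for every nonempty $B$.

*Proof.* Direct sums give the first claim.

For the second, enlarge $m$ so that $ma$ is an integer, and take $W_E$ as the ambient space. Suppose its dimension $n$ exceeds $ma$. When $P>2^{|E|}$, some vector lies outside every proper subspace of the form $W_B$. Taking the quotient by this vector replaces each $\dim W_B$ by $\min(\dim W_B,n-1)$. Repeat until the dimension is $ma$.

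For the third, put $\theta=c/(m\log P)$. With probability $\theta$, draw a uniform linear functional on the ambient space and let $Z_e$ be its restriction to $W_e$. Otherwise, let every $Z_e$ be a blank symbol. Then $H(Z_B)=c\,r(B)+\xi$, where $\xi$ is the binary entropy of $\theta$. This tends to $0$ as $P\to\infty$. $\square$

Setting $X_i=Z_i$ and $Y=Z_\star$ gives, for nonempty $S$ and disjoint $A,B$,

$$
f(S)=c\,[r(S)+r(\star)-r(S+\star)]+\xi,\qquad I(X_A;X_B\mid Y)\le H(X_V\mid Y)=c\,[r(E)-r(\star)].\tag{3}
$$

**Lemma 4 (Hidden set).** Consider instances indexed by the $q$-element sets $T\subseteq V$. Suppose that a query $S$ is answered by one fixed rule, independent of $T$, whenever $|S|>N$ or $|S\cap T|\le\beta$. Let an algorithm make at most $Q$ queries and return a set of size at most $N$. Then, for some $T$, the returned set meets $T$ in more than $\beta$ elements with probability at most $(Q+1)(qN/k)^{\beta+1}$.

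*Proof.* Fix the algorithm's coins and run it against the fixed rule, stopping it if it violates its limits. Its queries and output form at most $Q+1$ sets that do not depend on $T$. For uniformly random $T$, each of these sets of size at most $N$ satisfies

$$\Pr(|S\cap T|>\beta)\le\binom{N}{\beta+1}(q/k)^{\beta+1}\le(qN/k)^{\beta+1}.$$

If none of these events occurs, the run on instance $T$ is identical to this run. A union bound and averaging over the coins finish the proof. $\square$

## Appendix B: Deferred Proofs

### Proof of Proposition 1

For $B\subseteq V$, let $C(B)=\sum_{i\in B}d(i\mid\sigma_{<i}\cap B)$. This number does not depend on $\sigma$. Indeed,

$$d(i\mid A)+d(j\mid A+i)=d(i\mid A)+d(j\mid A)+I(X_i;X_j\mid X_A,Y)$$

is symmetric in $i$ and $j$, so adjacent transpositions preserve the sum. Write $B^c=V\setminus B$. Ordering $B$ first and applying the chain rule gives

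$$C(V)-C(B)-C(B^c)=I(X_B;X_{B^c}\mid Y).\tag{4}$$

Since $d$ is nondecreasing,

$$\sum_{i\in B}D_i^{\sigma'}\ge C(B),\qquad\sum_{i\in B}D_i^\sigma=C(V)-\sum_{i\in B^c}D_i^\sigma\le C(V)-C(B^c).$$

Therefore

$$\sum_{i\in B}\big(D_i^\sigma-D_i^{\sigma'}\big)\le I(X_B;X_{B^c}\mid Y).$$

Taking $B=\{i:D_i^\sigma>D_i^{\sigma'}\}$ proves the forward direction.

Conversely, equality holds in the last display when $\sigma'$ puts $B$ first and $\sigma$ puts $B$ last. The condition on orderings thus gives $I(X_B;X_{B^c}\mid Y)\le\epsilon$ for every $B$. Monotonicity of mutual information extends this to all disjoint pairs. $\square$

### Proof of Proposition 2

Let $i\notin A$, so that $A\subseteq\sigma_{<i}$. By (1), every $B$ with $A\subseteq B\subseteq\sigma_{<i}$ satisfies

$$z_i(\sigma,A)\ge[f(i\mid B)-d(i\mid B)]+d(i\mid B)=f(i\mid B)\ge0.$$

Take $B=A\cup(T\cap\sigma_{<i})$ and sum over $i\in T\setminus A$. The right side telescopes to $f(A\cup T)-f(A)$. Finally, (1) and $d(i\mid\emptyset)=0$ give $z_i(\sigma,A)\le f(\{i\})+d(i\mid V-i)\le M$. $\square$

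### Proof of Proposition 3

Write $D_i=D_i^\sigma$. On $[0,1]$, the arrival time $\tau_i$ has density

$$\rho_i(t)=y_i\,\mathbf 1(ty_i<1),$$

which is nonincreasing. The set $A_t-i$ depends only on $S-i$ and $(U_j)_{j\ne i}$. For $t\in[0,1]$, define

$$
\bar f_i(t)=\mathbb E[f(i\mid A_t-i)\mid i\in S],\qquad\bar d_i(t)=\mathbb E[d(i\mid A_t-i)\mid i\in S].
$$

By (1), $\bar f_i\ge0$ and $\bar d_i$ is nondecreasing. Conditioning on $\tau_i=t$ specifies only that $i\in S$ and the value of $U_i$. Hence

$$
\mathbb E[f(i\mid\sigma_{<i})\mid\tau_i=t]=\bar f_i(t),\qquad\mathbb E[D_i\mid\tau_i=t]=\bar d_i(t).\tag{5}
$$

Let $F(t)=\mathbb Ef(A_t)$. Adding the elements in order of arrival and using (5), we obtain

$$F(t)=\int_0^t\sum_i\rho_i(t')\,\bar f_i(t')\,dt'.$$

Thus $F$ is absolutely continuous, $F(0)=0$ and $F(1)=\mathbb Ef(S)$.

**Step 1: separate utility from dependence.** Fix $t\in[0,1]$. The event $\{\tau_i\ge t\}$ is the disjoint union of

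$$\{i\in S,\ U_i\ge t\max(1,y_i)\}\quad\text{and}\quad\{i\notin S\}.$$

Given the first event, $f(i\mid A_t-i)-d(i\mid A_t-i)$ has mean $\bar f_i(t)-\bar d_i(t)$. For fixed $(U_j)_{j\ne i}$, this difference is a nonincreasing function of $S-i$, by (1). So by (2), its mean given the second event is no larger. Events of probability zero can be ignored. Consequently,

$$
\mathbb E\,z_i(\sigma,A_t)\le\mathbb E\Big[\mathbf 1(\tau_i\ge t)\big(\bar f_i(t)-\bar d_i(t)+D_i\big)\Big]\le\bar f_i(t)+\mathbb E\big(D_i-\bar d_i(t)\big)_+ .
$$

If $ty_i\ge1$, then $i\in A_t$ almost surely and its score is zero. Therefore $y_i\,\mathbb Ez_i(\sigma,A_t)=\rho_i(t)\,\mathbb Ez_i(\sigma,A_t)$ for all $t$. Summing over $i$ gives, for almost every $t$,

$$
\mathbb E\sum_iy_i\,z_i(\sigma,A_t)\le F'(t)+\omega(t),\qquad\omega(t):=\sum_i\rho_i(t)\,\mathbb E\big(D_i-\bar d_i(t)\big)_+ .\tag{6}
$$

Each summand of $\omega$ is a product of two nonnegative nonincreasing functions. Hence $\omega$ is nonincreasing.

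**Step 2: compare with an independent ordering.** Let $(\tau_i',D_i')_i$ come from an independent trial with the same $y$. By (5) and Jensen's inequality, every real $x$ satisfies

$$\big(x-\bar d_i(t)\big)_+\le\mathbb E\big[(x-D_i')_+\mid\tau_i'=t\big].$$

Integrate against $\rho_i$, substitute $x=D_i$, take expectations and sum over $i$. Proposition 1 then gives

$$
\int_0^1\omega(t)\,dt\le\mathbb E\sum_i(D_i-D_i')_+\le\epsilon .
$$

**Step 3: average over the prefix.** The density of $s$ is $\mu(t)=\kappa_\lambda e^{\lambda(t-1)}$. Since $\mu$ is nondecreasing and $\omega$ is nonincreasing, Chebyshev's integral inequality gives

$$\int_0^1\mu\,\omega\le\int_0^1\mu\int_0^1\omega\le\epsilon.$$

Since $\mu'=\lambda\mu$, integration by parts gives

$$
\int_0^1\mu F'=\kappa_\lambda F(1)-\lambda\int_0^1\mu F=\kappa_\lambda\,\mathbb Ef(S)-\lambda\,\mathbb Ef(A).
$$

Integrating (6) against $\mu$ completes the proof. $\square$

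### Proof of Theorem 2

Lemma 1 gives $|S^n|\le p$ in every round. Fix $T$ with $|T|\le q$, and let $z^n$ be the score vector in round $n$. The scores are nonnegative and $y^n=p\,\pi^n$. Lemma 2 and the choice of $R$ therefore give, on every run,

$$
\frac1R\sum_n\sum_{i\in T}z_i^n\le\frac qR\max_i\sum_nz_i^n\le\frac qp\cdot\frac1R\sum_n\langle y^n,z^n\rangle+\eta .\tag{7}
$$

Take expectations. Apply Proposition 2 on the left, and apply Proposition 3 on the right conditionally on the earlier rounds. With $(S,A)$ taken from the uniformly random output round, we obtain, for every $\lambda\ge0$,

$$
\mathbb E[f(A\cup T)-f(A)]\le\frac qp\Big(\kappa_\lambda\,\mathbb Ef(S)-\lambda\,\mathbb Ef(A)+\epsilon\Big)+\eta .\tag{8}
$$

When $\lambda=p/q$, the terms in $\mathbb Ef(A)$ cancel. Since $f(A\cup T)\ge f(T)$,

$$f(T)\le\frac{\mathbb Ef(S)}{1-e^{-p/q}}+\frac{q\epsilon}p+\eta .$$

Choosing an optimal $T$ proves the bound.

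With inexact queries, each clipped score is within $3\xi$ of the true score. Inequality (7) holds for the computed scores. Replacing them by the true scores changes each of its two outer expressions by at most $3q\xi$. The rest of the argument is unchanged. $\square$

### Proof of Corollary 1

Theorem 2 gives $\mathrm{OPT}_q-\mathbb Ef(S)\le e^{-p/q}\,\mathrm{OPT}_q+q\epsilon/p+\eta$. Each of the three terms is at most $\delta/3$. $\square$

### Proof of Corollary 2

Fix $A$ and $T$. Given $X_A$, draw a substitute for $X_{T\setminus A}$ from its conditional law, independently of $Y$. The KL divergence of the true joint law with $Y$ from the simulated one is

$$I(X_{T\setminus A};Y\mid X_A)=f(A\cup T)-f(A).$$

Any predictor based on $X_T$ can be run on the simulated input, and randomization does not lower the Bayes risk. Pinsker's inequality therefore gives

$$\mathcal R_\ell(A)\le\mathcal R_\ell(T)+\sqrt{[f(A\cup T)-f(A)]/2}.$$

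In the output round $A\subseteq S$, so $\mathcal R_\ell(S)\le\mathcal R_\ell(A)$. Take expectations and apply Jensen's inequality. Then use (8) with $\lambda=0$ and $f(S)\le f(V)$. $\square$

### Proof of Corollary 3

We have $d(i\mid\emptyset)=0$, and $d(i\mid A)$ is nondecreasing because $g_2$ is submodular. Also,

$$f(i\mid A)-d(i\mid A)=g_1(A+i)-g_1(A)-g_2(\{i\})$$

is nonincreasing because $g_1$ is submodular. Thus (1) holds.

Here $C(B)=\sum_{i\in B}g_2(\{i\})-g_2(B)$, so the left side of (4) equals $g_2(B)+g_2(B^c)-g_2(V)\le\epsilon$. This gives the inequality of Proposition 1. The proofs of Propositions 2 and 3 and of Theorem 2 use no other properties. $\square$

### Proof of Theorem 3

Put $\beta=\lceil\sqrt q\,\rceil$, $v=q-\beta$ and $a=1-1/q$. Take $q$ large enough that $v>0$ and $p+v\le q^2$. For each $q$-element set $T$ we construct two linear functions. We use Vandermonde vectors in $\mathbb F_P^l$, any $l$ of which are linearly independent.

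**First part.** Define

$$
\psi(j)=\begin{cases}a^j,&0\le j\le\beta,\\ a^\beta\big(1-(j-\beta)/q\big)_+,&j\ge\beta.\end{cases}
$$

The decrements $\Delta_j=\psi(j-1)-\psi(j)$ are nonincreasing and vanish for $j>q+\beta$. So the rational numbers $c_l=\Delta_l-\Delta_{l+1}$ are nonnegative, and

$$\sum_{l\ge1}c_l\min(j,l)=1-\psi(j),\qquad\sum_{l\ge1}c_l\,l=1.$$

For $l\le q+\beta$ and $G\subseteq V\setminus T$, assign subspaces of $\mathbb F_P^l$ as follows. The element $\star$ and the elements of $G$ receive the whole space. The elements of $T$ receive lines spanned by Vandermonde vectors with distinct nodes. All other elements receive $\{0\}$. A set $S\subseteq V$ then has rank $l$ if it meets $G$, and rank $\min(|S\cap T|,l)$ otherwise.

Combine these rank functions with weights $c_l\,q^{-|G|}a^{k-q-|G|}$, and truncate at $a$. By Lemma 3, the result is linear:

$$
r_1(S)=\min\big\{a,\ 1-a^{|S\setminus T|}\psi(|S\cap T|)\big\},\qquad r_1(S+\star)=a.
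$$

If $|S\cap T|\le\beta$, then $r_1(S)=\min\{a,1-a^{|S|}\}$. The same formula holds if $|S|>q^2$, since $a^{q^2-q}\le1/q$ makes both sides equal to $a$. Moreover, $r_1(T)\ge1-\beta/q$ and $r_1(E)=r_1(\star)$.

**Second part.** Work in $\mathbb F_P^q\oplus\mathbb F_P^{V\setminus T}$. Choose $q+v$ Vandermonde vectors in the first summand. Give one to each element of $T$, and give the remaining $v$ to $\star$. Give each element of $V\setminus T$ its own basis vector in the second summand. Truncating at $p+v$ yields the linear function

$$
r_2(S)=\min\{|S|,\ p+v\},\qquad r_2(S+\star)=\min\{|S|+v,\ |S\cup T|,\ p+v\}.
$$

If $|S\cap T|\le\beta$ or $|S|>q^2$, then $r_2(S+\star)=\min\{|S|+v,\,p+v\}$. Also, $r_2(\star)=v$ and $r_2(E)-r_2(\star)=p$. The quantity $r_2(S)+r_2(\star)-r_2(S+\star)$ equals $v$ for $S=T$. It equals $0$ when $|S|\le p$ and $|S\cap T|\le\beta$.

**The instance.** Let $u_2=\min(u,\epsilon/L)$ and $u_1=u-u_2=(u-\epsilon/L)_+$. Use Lemma 3 with $\xi_0=1/q$ to realize $r_1$ at scale $u_1$ and, independently, $r_2$ at scale $Lu_2/p$. Each modality is the pair of its two parts, and so is the target. Entropies therefore add. We construct one such instance and obtain the others by relabeling $V$, so the additive constants in Lemma 3 do not depend on $T$.

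By (3), $H(X_V\mid Y)=Lu_2\le\epsilon$, so Assumption 1 holds. Furthermore,

$$
u-o(1)=u_1\Big(1-\frac\beta q\Big)+\frac{Lu_2v}{p}\le f(T)\le\mathrm{OPT}_q\le H(Y)\le u+\frac2q .
$$

Lemma 4 applies with $N=q^2$ and $Q=2^{\sqrt q}$. For some $T$, the output satisfies $|S\cap T|\le\beta$ except with probability at most $(2^{\sqrt q}+1)\,q^{-\beta-1}=o(1)$. On that event,

$$f(S)\le u_1(1-a^p)+2/q=(1-e^{-L})\,u_1+o(1).$$

Since $f(S)\le u+2/q$ always, the theorem follows.

For the remark after the theorem, let $|S|\le p$. Then $r_2(S+\star)-r_2(\star)=|S\setminus T|+\min(|S\cap T|,\beta)$. Disjoint $A,B$ with $|A|+|B|\le p$ therefore satisfy $I(X_A;X_B\mid Y)\le Lu_2\beta/p=o(1)$. $\square$

### Proof of Theorem 4

Both parts use Lemma 4 with $N=q^4$ and $Q=k^{\beta/2}$. Its failure probability is at most $(k^{\beta/2}+1)\,k^{-(\beta+1)/2}=o(1)$.

**(a)** We use ramp secret sharing (Blakley and Meadows, 1984). Take a prime $P>k$ and put $v=q-\beta$. Let $Y=(Y_1,\dots,Y_N)$ be uniform on $(\mathbb F_P^v)^N$. For each $j$, let $\phi_j$ be a polynomial of degree less than $q$. Its top $v$ coefficients are $Y_j$, and its other $\beta$ coefficients are independent and uniform.

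For $i\in T$, put $B_i=(\phi_1(i),\dots,\phi_N(i))$. For $i\notin T$, let $B_i$ be independent and uniform on $\mathbb F_P^N$. The modalities are

$$X_i=\Big(B_i,\ \sum_{j=1}^Ni^{\,j-1}Y_j\Big).$$

Given $Y$ and the $\beta N$ remaining coefficients, the modalities are independent. So Assumption 1 holds with $\epsilon=\beta N\log P$. The set $T$ determines every $\phi_j$ by interpolation. Hence

$$\mathrm{OPT}_q=H(Y)=vN\log P=\frac{q-\beta}{\beta}\,\epsilon .$$

If $|S|\ge N$, the second coordinates determine $Y$, so $f(S)=H(Y)$. If $|S\cap T|\le\beta$, then $B_S$ is uniform and independent of $Y$. In that case the joint law of $(X_S,Y)$ does not depend on $T$, and $f(S)=v\min(|S|,N)\log P$.

Lemma 4 therefore applies, including to the stronger queries in the statement. With probability $1-o(1)$, the output has utility at most $vq^2\log P=\mathrm{OPT}_q/q^2$. Since $f\le\mathrm{OPT}_q$ on every set, part (a) follows.

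**(b)** Put $\theta=(\log q)/q$, and take $q$ large. Consider the $\beta+2$ points

$$x_0=0,\qquad x_1=\theta,\qquad x_j=(j-1)/\beta\quad(2\le j\le\beta+1).$$

The divided-difference weights $\alpha_j=1/\prod_{l\ne j}(x_j-x_l)$ satisfy $\sum_j\alpha_jx_j^m=0$ for $0\le m\le\beta$. The weights $\alpha_0$ and $\alpha_1$ have opposite signs and magnitude at least $1/\theta$. All other weights are $O_\beta(1)$. Normalizing the positive and negative parts gives two distributions $\nu_0,\nu_1$ with the same first $\beta$ moments, labeled so that $\nu_j(\{x_j\})=1-O_\beta(\theta)$ for $j\in\{0,1\}$.

Let $Y$ be a uniform bit and draw $Z\sim\nu_Y$. Given $(Y,Z)$, let $B_i$ be independent Bernoulli$(Z)$ variables for $i\in T$, and let $B_i=0$ otherwise. Modality $i$ consists of $B_i$ and a second symbol. This symbol equals $Y$ with probability $q^{-3}$ and is blank otherwise, according to an independent coin.

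The modalities are independent given $(Y,Z)$. So Assumption 1 holds with

$$\epsilon=H(Z\mid Y)=O_\beta\big(\theta\log(1/\theta)\big)=O_\beta(\log^2q/q).$$

The bit $\max_{i\in T}B_i$ differs from $Y$ with probability at most $O_\beta(\theta)+(1-\theta)^q=o(1)$. By Fano's inequality, $\mathrm{OPT}_q=\log2-o(1)$.

For every $S$,

$$f(S)=\log2-(1-q^{-3})^{|S|}\,H(Y\mid B_S).$$

If $|S\cap T|\le\beta$, the matching moments make $B_S$ independent of $Y$, and so $f(S)=\big(1-(1-q^{-3})^{|S|}\big)\log2$. If $|S|>q^4$, this same expression is within $e^{-q}$ of $f(S)$. The oracle may therefore return it in both cases. By Lemma 4, the output has utility at most $q^{-1}\log2$ with probability $1-o(1)$. Since $f\le\log2$, part (b) follows. $\square$
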